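# Boundary curvature and the rate of the spectral projected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Spectral Projected Gradient method converges linearly on strongly convex problems when its line search tolerates a summable increase $\varepsilon_k$. We treat linear noise, wide safeguards, and solutions with a positive multiplier at which the boundary is $C^2$. If the tangential Hessian commutes with the curvature of the boundary, as on a ball, and the sampling errors decay geometrically, the convergence is R-linear. In general it is not. Suppose that at some boundary point the largest principal curvature exceeds $3+2\sqrt2$ times the smallest, and that the Armijo constant is below $1/2$. We construct a strongly convex quadratic whose constrained minimizer is unstable under full spectral steps. If $\varepsilon_k$ is nonincreasing, $\varepsilon_{k+1}/\varepsilon_k\to1$ and the sampling errors are small, the optimality gap is of exact order $\varepsilon_k$ from all nearby starting points outside a thin wedge. On this problem, geometric sample growth from a large initial sample with $\varepsilon_k\asymp k^{-1.1}$ needs exponentially many samples with high probability.

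**Key words:** spectral projected gradient, nonmonotone line search, rate of convergence, principal curvatures, variable sample size

## 1 Introduction

This paper deals with the problem

$$\min f(x)=E[F(x,\xi)]\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex and $f$ is strongly convex. Krejić and Krklec Jerinkić [9] apply the Spectral Projected Gradient (SPG) method of Birgin et al. [3] to sample average approximations of problems of this form. Their line search follows Li and Fukushima [11] and lets the objective increase by a summable amount $\varepsilon_k$, which is of order $k^{-1.1}$ in their implementation. They prove almost sure convergence results but no rate. When discussing geometric growth of the sample size, they refer to the linear convergence of SPG and to Pasupathy [12]. Our question is whether SPG with this line search does converge linearly.

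The known results suggest that it should. Without constraints, the method of Barzilai and Borwein [1] needs no line search on strictly convex quadratics, Raydan [13], and its rate is R-linear, Dai and Liao [6]. The same holds near any minimizer with a positive definite Hessian, Dai et al. [5]. Yang and Yuan [14] recently found the sharp worst-case rate, and Li et al. [10] showed that superlinear convergence fails on an open set of quadratics. With constraints, Hager et al. [7] prove R-linear convergence for a related method with a max-type line search. For the summable rule, R-linear convergence is proved in Krejić and Krklec Jerinkić [8] and Bellavia et al. [2] for unconstrained problems with geometrically decaying $\varepsilon_k$. One might expect this decay to be unnecessary, since a generous line search should simply stop interfering near the solution.

The closest negative result that we know is due to Dai and Fletcher [4], who show that projected spectral steps without a line search can cycle on a box. Their cycle stays at a fixed distance from the solution. We are not aware of an earlier example of local instability at a nondegenerate solution, or of sublinear convergence of SPG at such a solution.

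We show that both occur, already on a circular cylinder in $\mathbb R^3$ with a quadratic whose Hessian has two distinct eigenvalues. The spectral coefficient measures the curvature of $f$, while the projection supplies the curvature of $\partial\Omega$. When the two matrices commute, the unconstrained theory survives. In our examples they do not commute, and the method repeats a pattern of four steps. One long step overshoots the solution, and three short steps prepare the next overshoot. The error grows until the line search stops it, and from then on the gap is of order $\varepsilon_k$.

Section 2 contains the assumptions and a linearization of the projection. The algorithm and its local model are described in Section 3. The rates are proved in Section 4, where Theorem 4.3 is the main result. Examples and consequences for the sample size are given in Section 5, and Section 6 concludes.

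## 2 Preliminaries

**Assumption A1.** The set $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior, and $\partial\Omega$ is of class $C^2$ near a point $x^*\in\partial\Omega$.

We use orthonormal coordinates $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$ in which $x^*=0$ and $\Omega$ is locally given by $v\ge\varphi(u)$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The eigenvalues of $\nabla^2\varphi(0)$ are the principal curvatures at $x^*$. The smallest and largest are denoted by $\kappa_{\min}\ge0$ and $\kappa_{\max}$. A tangent vector $u$ is identified with $(u,0)$.

**Assumption A2.** The function $f$ is $C^2$ near $\Omega$, with $\sigma I\preceq\nabla^2f\preceq\Lambda I$ and $\sigma>0$. The point $x^*$ solves (1), and $\nabla f(x^*)\ne0$.

Thus the constraint is regular, and strict complementarity and the second order sufficient condition hold. We write

$$f^*=f(x^*),\qquad G=\nabla^2f(x^*),\qquad K=\|\nabla f(x^*)\|\,\nabla^2\varphi(0),$$

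and $H$ denotes the block of $G$ that corresponds to $u$.

**Assumption A3.** $F(x,\xi)=f(x)+\xi^Tx$, where $E\xi=0$ and $E\|\xi\|^2<\infty$, and the sample $\xi^1,\xi^2,\dots$ is i.i.d.

The sample average function is then $f_N(x)=f(x)+\bar\xi_N^Tx$, where $\bar\xi_N=N^{-1}\sum_{i\le N}\xi^i$. The deterministic case $\xi=0$ is included. By the law of the iterated logarithm,

$$P\big(\|\bar\xi_N\|\le N^{-1/3}\text{ for all }N\ge N_0\big)\to1\quad\text{as }N_0\to\infty. \tag{2}$$

For $m>0$ define

$$\hat p(x,m)=\Big(-(mI+K)^{-1}\big((Gx)_u+Ku\big),\ -v\Big),$$

where the subscript $u$ denotes the tangential part. This map is linear and invertible in $x$, because $H+K\succ0$.

**Lemma 2.1.** *Assume that A1–A2 hold and let $\alpha$ range over a compact subset of $(0,\infty)$. For small $x\in\Omega$ and $\zeta\in\mathbb R^n$, the point $x^+=P_\Omega(x-\alpha(\nabla f(x)+\zeta))$ lies on $\partial\Omega$. Moreover, uniformly in $\alpha$,*

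$$x^+-x=\hat p(x,1/\alpha)+o(\|x\|)+O(\|\zeta\|).$$

*Proof.* Put $d=\|x\|+\|\zeta\|$ and $y=x-\alpha(\nabla f(x)+\zeta)$. The point $y$ is within $O(d)$ of $(0,-\alpha\|\nabla f(0)\|)$, which lies outside $\Omega$ and projects to $0$. Hence $x^+=(u^+,\varphi(u^+))$ with $u^+=O(d)$, and $y-x^+$ is a multiple of $(\nabla\varphi(u^+),-1)$.

The last coordinate shows that the multiple is $\alpha\|\nabla f(0)\|+O(d)$. The other coordinates then give

$$u-\alpha(Gx)_u-\alpha\zeta_u-u^+=\alpha Ku^++o(d).$$

Solving for $u^+$ and using $\varphi(u^+)=O(d^2)$ completes the proof. □

## 3 Algorithms

We state the method of [9] with the sample size rule left open.

**Algorithm 1**

Given $N_0$, $x_0\in\Omega$, $0<\alpha_{\min}\le\alpha_0\le\alpha_{\max}$, $\beta,\eta\in(0,1)$ and a positive summable sequence $\{\varepsilon_k\}$, repeat the following for $k=0,1,\dots$

Step 1. Set $g_k=\nabla f_{N_k}(x_k)$ and $p_k=P_\Omega(x_k-\alpha_kg_k)-x_k$.

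Step 2. Let $\lambda_k$ be the largest of $1,\beta,\beta^2,\dots$ such that
$$f_{N_k}(x_k+\lambda_kp_k)\le f_{N_k}(x_k)+\eta\lambda_kp_k^Tg_k+\varepsilon_k .$$
Set $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $dm_k=-s_k^Tg_k$.

Step 3. Choose $N_{k+1}$. With $I_k=\min\{N_k,N_{k+1}\}$, set $y_k=\nabla f_{I_k}(x_{k+1})-\nabla f_{I_k}(x_k)$.

Step 4. Let $\alpha_{k+1}$ be the projection of $s_k^Ts_k/s_k^Ty_k$ onto $[\alpha_{\min},\alpha_{\max}]$. If $s_k=0$, keep $\alpha_{k+1}=\alpha_k$.

Under A3 we have $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$, so the sample enters only through the errors $\zeta_k=\bar\xi_{N_k}$. Until Section 5, $\{\zeta_k\}$ may be any sequence of vectors. The stationarity test of [9] can only enlarge $N_k$, and we regard it as part of the sample size rule.

Two consequences of Steps 1–2 will be used repeatedly:

$$f(x_{k+1})\le f(x_k)-\eta\,dm_k+\|\zeta_k\|\|s_k\|+\varepsilon_k, \tag{3}$$

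$$\|p_k\|+\|x_{k+1}\|\le C(\|x_k\|+\|\zeta_k\|). \tag{4}$$

The second holds because $P_\Omega$ is nonexpansive and $P_\Omega(-\alpha_k\nabla f(0))=0$.

**Lemma 3.1.** *Under A1–A3, a trial step $\lambda$ is accepted if $\lambda\Lambda\alpha_k\le2(1-\eta)$ or if $\lambda^2\Lambda\|p_k\|^2\le2\varepsilon_k$. In particular,*

$$\lambda_k\ge\underline\lambda:=\min\{1,\,2\beta(1-\eta)/(\Lambda\alpha_{\max})\}.$$

*Proof.* The projection inequality gives $-p_k^Tg_k\ge\|p_k\|^2/\alpha_k$, see [3]. Therefore

$$f_{N_k}(x_k+\lambda p_k)-f_{N_k}(x_k)-\eta\lambda p_k^Tg_k\le\Big(\frac{\lambda^2\Lambda}{2}-\frac{(1-\eta)\lambda}{\alpha_k}\Big)\|p_k\|^2,$$

and either condition makes the right-hand side at most $\varepsilon_k$. □

Lemma 2.1 leads to the following *model*, defined for given step sizes $\lambda_j$ as long as $\hat x_j\ne0$:

$$\hat p_j=\hat p(\hat x_j,m_j),\qquad \hat x_{j+1}=\hat x_j+\lambda_j\hat p_j,\qquad m_{j+1}=P_{[1/\alpha_{\max},\,1/\alpha_{\min}]}\Big(\frac{\hat p_j^TG\hat p_j}{\|\hat p_j\|^2}\Big). \tag{5}$$

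We compare the algorithm with the model over a fixed number of steps, as Dai et al. [5] do in the unconstrained case.

**Lemma 3.2.** *Assume that A1–A3 hold. For all $J\in\mathbb N$ and $c,\vartheta>0$ there are $R_1,\delta_1>0$ with the following property. Let $0<\|x_k\|\le R_1$. Start the model with $\|\hat x_k-x_k\|\le\delta_1\|x_k\|$ and $m_k=1/\alpha_k$, and run it with the step sizes of the algorithm. Suppose that $\|\zeta_j\|\le\delta_1\|x_k\|$ and $\|\hat x_j\|\ge c\|x_k\|$ for $k\le j<k+J$. Then, for these $j$,*

$$\|p_j-\hat p_j\|+\|x_{j+1}-\hat x_{j+1}\|\le\vartheta\|x_k\|,\qquad|1/\alpha_{j+1}-m_{j+1}|\le\vartheta .$$

*Proof.* Divide all vectors by $\|x_k\|$. The scaled $\hat x_j$ and $\hat p_j$ are bounded, and the scaled $\hat p_j$ are bounded away from zero.

Suppose that the scaled error in $x_j$ and the error in $1/\alpha_j$ tend to zero uniformly as $R_1,\delta_1\to0$. This is true for $j=k$. By Lemma 2.1, the same holds for the scaled errors in $p_j$ and $x_{j+1}$. The ratio $s_j^Ty_j/s_j^Ts_j$ is the Rayleigh quotient at $p_j$ of a matrix $G+o(1)$. Rayleigh quotients are uniformly continuous away from the origin, so the error in $1/\alpha_{j+1}$ also tends to zero. The claim follows by induction. □

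The proof uses nothing about the step sizes except $\lambda_j\in(0,1]$.

## 4 Convergence theory

We begin with an upper bound. Its proof is standard, and similar recursions appear in [2, 8].

**Theorem 4.1.** *Assume that A1–A3 hold. There are constants $\chi\in(0,1)$ and $C$, independent of $\{\zeta_k\}$ and $\{\varepsilon_k\}$, such that*

$$f(x_{k+1})-f^*\le\chi\,(f(x_k)-f^*)+\varepsilon_k+C\|\zeta_k\|^2. \tag{6}$$

*In particular, $f(x_k)-f^*=O(\varepsilon_k)$ if $\varepsilon_{k+1}/\varepsilon_k\to1$ and $\|\zeta_k\|^2=O(\varepsilon_k)$.*

*Proof.* The direction $p_k$ maximizes $-g_k^Tp-\|p\|^2/(2\alpha_k)$ subject to $x_k+p\in\Omega$. Compare it with $p=-tx_k$, where $t=\min\{1,\sigma\alpha_{\min}/2\}$. Strong convexity gives

$$-g_k^Tp_k\ge t\Big(f(x_k)-f^*+\frac\sigma4\|x_k\|^2-\|\zeta_k\|\|x_k\|\Big)\ge t\Big(f(x_k)-f^*-\frac{\|\zeta_k\|^2}\sigma\Big).$$

Since $\|s_k\|^2\le\alpha_{\max}dm_k$, we also have

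$$\|\zeta_k\|\|s_k\|\le\frac\eta2dm_k+\frac{\alpha_{\max}}{2\eta}\|\zeta_k\|^2.$$

Now (3) and Lemma 3.1 give (6) with $\chi=1-\eta\underline\lambda t/2$. Dividing (6) by $\varepsilon_{k+1}$ gives the last claim. □

In the commuting case the method does much better than this bound. The proof adapts the componentwise induction of Raydan [13].

**Theorem 4.2.** *Assume that A1–A3 hold, $HK=KH$ and $\alpha_{\min}\le1/\Lambda$. If $\zeta_k\to0$ R-linearly, then $x_k\to x^*$ R-linearly, for every starting point and every positive summable $\{\varepsilon_k\}$.*

*Proof.* We first show that every infinite model trajectory with $\lambda_j\in[\underline\lambda,1]$ tends to zero. Its normal coordinate does, since $v_{j+1}=(1-\lambda_j)v_j$.

Take an orthonormal basis that diagonalizes $H$ and $K$, with eigenvalues $h_1\le\dots\le h_{n-1}$ and $k_i\ge0$. The $i$th tangential coordinate satisfies

$$u^i_{j+1}=\Big(1-\lambda_j\frac{h_i+k_i}{m_j+k_i}\Big)u^i_j+O(|v_j|).$$

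The factor in parentheses is bounded. If $m_j\ge2h_i/3$, its modulus is at most a constant $\chi_1<1$.

Suppose that the first $i-1$ coordinates tend to zero, and fix $d>0$. The corresponding coordinates of $\hat p_j$ tend to zero, as does its normal coordinate. If $j$ is large and $|u_j^i|\ge d$, all of these are negligible against the $i$th coordinate of $\hat p_j$, so $m_{j+1}\ge2h_i/3$. If $|u^i_j|<d$, then $|u^i_{j+2}|\le Cd+o(1)$. In both cases

$$|u^i_{j+2}|\le\chi_1|u^i_{j+1}|+Cd+o(1).$$

Since $d$ is arbitrary, $u^i_j\to0$. Induction on $i$ gives $\hat x_j\to0$.

It follows that there is $J$ such that every model trajectory has $\|\hat x_j\|\le\|\hat x_0\|/4$ for some $j\le J$. Otherwise we could normalize $\|\hat x_0\|=1$ and pass to a diagonal limit in $\hat x_0,m_0,\lambda_0,\lambda_1,\dots$. This would give an infinite trajectory with $\|\hat x_j\|\ge1/4$ for all $j$.

Now let $\|\zeta_k\|\le C\chi_2^k$ with $\chi_2<1$. By (6), $x_k\to0$. Apply Lemma 3.2 with $c=\vartheta=1/4$, up to the first time at which the model has shrunk by a factor of four. For large $k$, either $\|x_k\|\le C\chi_2^k/\delta_1$, or $\|x_{k+j}\|\le\|x_k\|/2$ for some $1\le j\le J$. In the first case we advance by one step and use (4). We obtain increasing indices $n_i$, with gaps at most $J$, such that

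$$\|x_{n_{i+1}}\|\le\max\{\|x_{n_i}\|/2,\ C'\chi_2^{n_i}\}.$$

This subsequence converges R-linearly, and (4) controls the iterates in between. □

**Remark 1.** The matrices commute if $\Omega$ is a ball, if the boundary is flat at $x^*$, or if $n=2$. The proof also covers a box under strict complementarity. In that case $v$ is the vector of active coordinates, and Lemma 2.1 holds with $K=0$.

The main theorem shows that without commutativity the bound $O(\varepsilon_k)$ is attained.

**Theorem 4.3.** *Assume that A1 holds and*

$$\kappa_{\max}>(3+2\sqrt2)\,\kappa_{\min}. \tag{7}$$

*Fix $\beta\in(0,1)$, $\eta\in(0,1/2)$, $\alpha_0>0$ and $\varsigma\in(0,1)$. There exist a unit tangent vector $e$ and a quadratic $f$ satisfying A2, whose Hessian has only the eigenvalues $1/\alpha_0$ and $\Lambda$, with the following property.*

*Let $\alpha_{\min}\le1/\Lambda$ and $\alpha_{\max}\ge\alpha_0$, and let $\{\varepsilon_k\}$ be positive, summable and nonincreasing with $\varepsilon_{k+1}/\varepsilon_k\to1$. Then there are $R,\delta,c,C>0$ such that, if*

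$$x_0\in\Omega,\qquad0<\|x_0-x^*\|\le R,\qquad|e^T(x_0-x^*)|\ge\varsigma\|x_0-x^*\|, \tag{8}$$

$$\|\zeta_k\|\le\delta\min\{\|x_0-x^*\|,\sqrt{\varepsilon_k}\}\quad\text{for all }k, \tag{9}$$

*the iterates of Algorithm 1 satisfy*

$$c\min\{\|x_0-x^*\|^2,\varepsilon_k\}\le f(x_k)-f^*\le C\varepsilon_k\quad\text{for all }k. \tag{10}$$

The last condition in (8) excludes a fraction of the nearby feasible points that tends to zero with $\varsigma$. The safeguards are never active in this theorem, so they are not the cause of the slow rate.

We first construct $f$. For $h>0$ let $B=\nabla^2\varphi(0)+hI$. Let $V$ be a plane spanned by eigenvectors for $\kappa_{\min}$ and $\kappa_{\max}$, and let $q,e$ be an orthonormal basis of $V$. Put

$$b_1=q^TBq,\qquad b_2=e^TBe,\qquad b=q^TBe,$$

$$\Gamma=\frac{b_1b_2}{b_1b_2-b^2},\qquad\tau=\frac{\Gamma b}{b_2},\qquad\theta_*=\frac{\tau^2}{\Gamma^2+\tau^2}.$$

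If $e$ bisects the two eigenvectors, then $\Gamma=(1+z)^2/(4z)$ with $z=(\kappa_{\max}+h)/(\kappa_{\min}+h)$. This exceeds $2$ when $z>3+2\sqrt2$, so by (7) we can fix $h$ such that $\Gamma>2$.

Both $\Gamma$ and $\theta_*$ are nonconstant analytic functions of the angle of $e$. After a small rotation we therefore have

$$\Gamma>2,\qquad 1/\Gamma,\ \theta_*\notin\{1,\beta,\beta^2,\dots\}. \tag{11}$$

In particular $b\neq0$ and $\tau\ne0$. For a large $L\ge h$, to be fixed later, define

$$f(x)=v+\frac h2\|x\|^2+\frac L2(e^Tu)^2. \tag{12}$$

Since $v\ge0$ on $\Omega$, A2 holds with $f^*=0$ and $\Lambda=h+L$. Multiplying $f$, $\zeta_k$ and $\varepsilon_k$ by a positive constant and dividing the spectral parameters by it leaves the iterates unchanged. We may thus assume that $\alpha_0=1/h$.

Write $\mu=m-h$ and $A=B+Lee^T$. On the hyperplane $v=0$, the model (5) becomes

$$p=-(\mu I+B)^{-1}Au,\qquad u^+=u+\lambda p,\qquad\mu^+=L\frac{(e^Tp)^2}{\|p\|^2}. \tag{13}$$

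Let $\Pi=I-ee^T$. The next lemma describes the three short steps. They leave $\Pi u$ almost unchanged and make both $e^TAu$ and $\mu$ small.

**Lemma 4.1.** *Fix $c\in(0,1)$. Let $\|u_1\|\le1/c$, $\|\Pi u_1\|\ge c$, $|e^Tu_1|\ge c$ and $\mu_1=\theta L$ with $\theta\in[c,1]$. Perform three steps of (13) with step sizes $\lambda,1,1$, where $\lambda\in(0,1]$ and $|\lambda-\theta|\ge c$. Then, as $L\to\infty$, the iterates stay bounded and*

$$\Pi u_j-\Pi u_1\ \ (j=2,3,4),\qquad L-\mu_2,\qquad L-\mu_3,\qquad\mu_4,\qquad e^TAu_4$$

*are all $O(1/L)$, with constants depending only on $B$ and $c$.*

*Proof.* The first equation in (13) is equivalent to

$$\Pi p=-\frac{\Pi B(u+p)}{\mu},\qquad e^Tp=-\frac{e^TAu+e^TBp}{\mu}. \tag{14}$$

It also implies

$$e^TA(u+p)=(L-\mu)\,e^Tp. \tag{15}$$

If $u=O(1)$ and $\mu\ge cL$, then $p=O(1)$, and (14) gives

$$\Pi p=O(1/L),\qquad e^Tp=-(L/\mu)\,e^Tu+O(1/L).$$

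This will apply to all three steps, and it proves the claim on $\Pi u_j$.

In the first step $|e^Tp_1|\ge c/2$. Hence $L-\mu_2=L\|\Pi p_1\|^2/\|p_1\|^2=O(1/L)$. Moreover,

$$e^Tu_2=(1-\lambda/\theta)\,e^Tu_1+O(1/L),$$

which has modulus at least $c^2/2$.

In the second step $|e^Tp_2|$ is therefore bounded away from zero, and $L-\mu_3=O(1/L)$ in the same way. By (15), $e^TAu_3=(L-\mu_2)e^Tp_2=O(1/L)$.

In the third step $Au_3=\Pi Bu_3+(e^TAu_3)e=O(1)$. Thus $p_3=O(1/L)$, and (14) gives $e^Tp_3=O(1/L^2)$. On the other hand,

$$\|p_3\|\ge\frac{\|Au_3\|}{L+\|B\|}\ge\frac{hc}{2(L+\|B\|)} .$$

Hence $\mu_4=O(1/L)$. The bound on $e^TAu_4$ follows from (15). □

*Proof of Theorem 4.3.* For the iterates $x_k=(u_k,v_k)$, let $a_k=|q^Tu_k|$ and let $w_k$ be the component of $u_k$ orthogonal to $V$. Put $\mu_k=1/\alpha_k-h\in[0,L]$ and $\ell_k=\sqrt{\varepsilon_k/L}$.

*Constants.* By (11), $\gamma=\frac12\inf_{j\ge0}|1-\beta^j\Gamma|$ belongs to $(0,1/2]$. Also by (11), there is $\rho\in(0,1]$ such that the interval

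$$\Theta=\big[\tau^2/(\Gamma^2+\tau^2+\rho^2),\ \theta_*\big]$$

has positive distance from all powers of $\beta$. Set

$$C_0=\Gamma+|\tau|+2,\qquad c_1=\frac\beta{C_0},\qquad C_1=\frac4{|\tau|},\qquad M=2\Gamma^2C_1,$$

$$\lambda_*=\frac{c_1}M<1,\qquad\iota=\min\Big\{\frac{\Gamma-2}2,\ \frac{\rho\gamma\lambda_*^2}2\Big\}.$$

These constants, and those implied by $O(\cdot)$ below, do not depend on $L$. The remaining choices are made in the following order.

1. Take $L$ large.
2. Take $\vartheta$ small, depending on $L$, and take $R_1,\delta_1$ small enough for Lemma 3.2 with $c=\gamma/2$ and $J\le4$.
3. Take a positive multiple $k_0$ of $4$ such that $2M\ell_k\le R_1$ and $\ell_{k+4}\ge(1-\lambda_*/2)\ell_k$ for all $k\ge k_0$.
4. Set $\delta=\delta_1\gamma c_1/\sqrt L$ and take $R$ small.

Let $\psi_k=\min\{a_k,\gamma c_1\ell_k\}$. We prove by induction that the following hold for $k=4,8,12,\dots$

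- (I1) $x_k\in\partial\Omega$, $\ \mu_k\le L^{-1/2}$ and $|e^TAu_k|\le L^{-1/2}a_k$.
- (I2) $\min\{\|x_0\|,\gamma c_1\ell_k\}\le a_k\le M\ell_k$.
- (I3) $\|w_k\|\le\rho\psi_k$.

The induction also gives $a_4=O(L\|x_0\|)$ and $a_{k+4}\le\Gamma a_k$. We can therefore take $R$ so small that, at each stage of the induction,

$$a_k\le\gamma c_1\ell_{k_0}\quad\text{if }k\le k_0. \tag{16}$$

*The first four steps.* For small $R$ these are full steps, by (4) and Lemma 3.1. Since $\mu_0=0$, the model gives

$$\hat p_0=-x_0-L(e^Tx_0)B^{-1}e,\qquad\hat x_1=-L(e^Tx_0)B^{-1}e .$$

The vector $B^{-1}e$ is a multiple of $b_1e-bq$. By (8), the model value of $\mu_1/L$ tends uniformly to $b_1^2/(b_1^2+b^2)\in(0,1)$ as $L\to\infty$. So Lemma 4.1 applies with $\lambda=1$, after division by $L|e^Tx_0|$.

In the model, $a_4$ is thus of exact order $L|e^Tx_0|$, while $\mu_4$, $\|w_4\|/a_4$ and $|e^TAu_4|/a_4$ are $O(1/L)$. Lemma 3.2 and (16) give (I1)–(I3) for $k=4$. They also give $\|x_j\|\ge\|x_0\|$ for $j\le4$.

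*The long step.* Let (I1)–(I3) hold at $k$, and write $a=a_k$, $\lambda=\lambda_k$. By (I1), $e^Tu_k=O(a/L)$ and $v_k=O(a^2)$. Hence

$$\|x_k\|\le2a\le R_1,\qquad f(x_k)=O(a^2).$$

By (9) and (I2), $\|\zeta_j\|\le\delta_1\|x_k\|$ for $j\ge k$. We can therefore compare the algorithm with the model started at $(u_k,0)$.

Let $\pm$ be the sign of $q^Tu_k$. By (I1),

$$Au_k=\pm ab_1q+Bw_k+O(aL^{-1/2}).$$

Since $b_1B^{-1}q=\Gamma q-\tau e$, we get

$$\hat p_k=\mp a(\Gamma q-\tau e)-w_k+O(aL^{-1/2}), \tag{17}$$

$$\hat x_{k+1}=\pm a\big((1-\lambda\Gamma)q+\lambda\tau e\big)+(1-\lambda)w_k+O(aL^{-1/2}). \tag{18}$$

In particular $\|p_k\|\le C_0a$. If $\lambda<1$, the trial step $\lambda/\beta$ was rejected. Lemma 3.1 and $\Lambda\le2L$ then show that

$$\lambda<1\quad\Longrightarrow\quad\lambda a\ge c_1\ell_k. \tag{19}$$

Together with (I2), this gives $\lambda\ge\lambda_*$ in all cases. By (18), $|e^Tu_{k+1}|\ge\lambda|\tau|a/2$. Now (12) and (3) yield

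$$\frac L8\lambda^2\tau^2a^2\le f(x_{k+1})\le\varepsilon_k+O(a^2).$$

As $\lambda\ge\lambda_*$, the last term is at most half of the left-hand side for large $L$. Thus

$$\lambda a\le C_1\ell_k. \tag{20}$$

*The short steps.* By (17) and (I3), the model value of $\mu_{k+1}/L$ is within $O(L^{-1/2})$ of $\Theta$. It is therefore separated from $\lambda_{k+1}$, whichever power of $\beta$ the line search selects. By (18), the other hypotheses of Lemma 4.1 hold after division by $a$, with a constant independent of $L$.

Lemmas 4.1 and 3.2, with $J=2$, give $\mu_{k+2}\ge L-1$. Since $\eta<1/2$ and $L$ is large, Lemma 3.1 gives $\lambda_{k+2}=1$. The same argument with $J=3$ gives $\lambda_{k+3}=1$, so $x_{k+4}\in\partial\Omega$. With $J=4$ we obtain

$$\big|a_{k+j}-|1-\lambda\Gamma|\,a\big|\le\iota a\quad(1\le j\le4),\qquad\|w_{k+4}\|\le(1-\lambda)\|w_k\|+\iota a. \tag{21}$$

In particular $\gamma a\le a_{k+j}\le\Gamma a$. The last two estimates of Lemma 4.1 then give (I1) at $k+4$.

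*Proof of (I2).* If $\lambda=1$, then (21) gives

$$a_{k+4}\ge(\Gamma/2)\,a>a. \tag{22}$$

If $\lambda<1$, then (19) gives $a_{k+4}\ge\gamma a\ge\gamma c_1\ell_k$. In both cases $a_{k+4}\ge\psi_k$, and the lower bound in (I2) follows.

For $k<k_0$ the upper bound follows from (16), so let $k\ge k_0$. If $a\le\Gamma C_1\ell_k$, then $a_{k+4}\le M\ell_k/2\le M\ell_{k+4}$. Otherwise (20) gives $\lambda\Gamma<1$, and

$$a_{k+4}\le(1-2\lambda_*+\iota)a\le(1-\lambda_*)M\ell_k\le M\ell_{k+4}.$$

*Proof of (I3).* By (I2), $a\le\psi_k/(\gamma\lambda_*)$. Hence (21) gives

$$\|w_{k+4}\|\le(1-\lambda_*)\rho\psi_k+\frac{\iota\psi_k}{\gamma\lambda_*}\le(1-\lambda_*/2)\rho\psi_k .$$

It remains to check that $\psi_{k+4}\ge(1-\lambda_*/2)\psi_k$. This follows from $a_{k+4}\ge\psi_k$, using the choice of $k_0$ if $k\ge k_0$ and (16) if $k<k_0$. The induction is complete.

Finally, let $k\le j\le k+3$. Then $f(x_j)\ge ha_j^2/2\ge h\gamma^2a_k^2/2$, while (3) gives $f(x_j)\le3\varepsilon_k+O(a_k^2)$. Now (10) follows from (I2) and the boundedness of $\varepsilon_k/\varepsilon_{k+3}$. For $j\le3$ the lower bound follows from $\|x_j\|\ge\|x_0\|$, and the upper bound holds after enlarging $C$. □

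**Corollary 4.1.** *Take the problem and the spectral parameters of Theorem 4.3, with exact gradients and $\lambda_k=1$ for all $k$. There is $R_1>0$ such that the iterates leave the ball of radius $R_1$ around $x^*$ from every starting point satisfying (8), however close to $x^*$.*

*Proof.* Repeat the induction with $\lambda=1$, keeping only (I1) and $\|w_k\|\le\rho a_k$. It continues as long as $\|x_k\|\le R_1$, and by (22) each cycle multiplies $a_k$ by at least $\Gamma/2>1$. □

**Remark 2.** We have $\Gamma=(e^TBe)(e^TB^{-1}e)$, the quantity bounded by the Kantorovich inequality. Condition (7) is therefore exactly what this construction needs for $\Gamma>2$. We do not claim that linear convergence holds whenever (7) fails.

## 5 Examples and sampling costs

Condition (7) holds at any smooth boundary point that is flat in one direction and curved in another, such as a point on the side of a cylinder or of a truncated second order cone. It also holds at some point of every ellipsoid in dimension $n\ge3$ whose axis ratio exceeds $1+\sqrt2$. Indeed, at the end of an intermediate axis, $\kappa_{\max}/\kappa_{\min}$ is the square of that ratio. By Remark 1, dimension three is the smallest possible under A1–A2.

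For an instance with a closed form projection, take

$$\Omega=\{x\in\mathbb R^3:\ x_1^2+x_3^2\le1,\ |x_2|\le1\},\qquad x^*=(0,0,-1),$$

$$f(x)=x_3+\frac1{20}\|x-x^*\|^2+\frac L4(x_1+x_2)^2 ,$$

where the subscripts denote coordinates. Here $\Gamma=36/11$ and $\theta_*=25/61$, so (11) holds for $\beta=1/2$. Theorem 4.3 applies with $\alpha_0=10$ and $\eta=10^{-4}$ for all sufficiently large $L$. Until the line search intervenes, each cycle after the first multiplies the error by approximately $25/11$. We have not made the required size of $L$ explicit.

We now return to random samples and consider two kinds of sample size rules. A *geometric* rule sets $N_{k+1}=\lceil QN_k\rceil$ with $Q>1$. The scheme HEUR1 of [9], without its cap, has $Q=1.1$. A *balanced* rule satisfies

$$N_k\ge N_0,\qquad(N_{k+1}+1)\,dm_k^2\ge c_\nu^2 \tag{23}$$

for a constant $c_\nu>0$.

Algorithm 2 of [9] is balanced whenever its precision measure satisfies $\nu(x,N)\ge c_\nu N^{-1/2}$. Indeed, it never goes below $N_0$, and in each of its branches $\nu(x_k,N)\le dm_k$ holds for some $N\le N_{k+1}+1$.

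**Theorem 5.1.** *Take the problem and the parameters of Theorem 4.3, and fix $x_0$ satisfying (8). Assume that A3 holds and that the rule is geometric or balanced. Then the probability that (10) holds tends to one as $N_0\to\infty$.*

*Proof.* We verify (9) on the event in (2). It suffices to find $k_1$, independent of $N_0$ and of the sample, such that

$$N_k^{-1/3}\le\delta\sqrt{\varepsilon_k}\quad\text{for }k\ge k_1. \tag{24}$$

We can then take $N_0$ so large that $N_0^{-1/3}\le\delta\min\{\|x_0-x^*\|,\sqrt{\varepsilon_{k_1}}\}$.

For a geometric rule, (24) follows from $N_k\ge Q^k$ and $\varepsilon_{k+1}/\varepsilon_k\to1$.

For a balanced rule we use induction. Suppose that (9) holds up to index $k$. Replacing all later errors by zero does not change $x_0,\dots,x_{k+1}$, so (10) holds for these iterates. Strong convexity gives $\|s_k\|=O(\sqrt{\varepsilon_k})$, and (3) gives $dm_k=O(\varepsilon_k)$. By (23), $N_{k+1}^{-1/3}=O(\varepsilon_k^{2/3})$. The constants depend neither on $N_0$ nor on the sample. Thus (24) holds at $k+1$ beyond a fixed index $k_1$, and the earlier indices are covered by the choice of $N_0$. □

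Consider a geometric rule with $\varepsilon_k\asymp k^{-1.1}$. On the event of Theorem 5.1,

$$f(x_k)-f^*\asymp(\ln N_k)^{-1.1}\quad\text{as }k\to\infty.$$

Reaching a small gap $\Delta$ therefore takes at least $\exp(c\Delta^{-10/11})$ samples.

This cost disappears if the tolerance is tied to the sample size. With $\varepsilon_k=1/N_k$, taking expectations in (6) gives $E[f(x_k)-f^*]=O(N_k^{-r})$ for some $r>0$, and $r=1$ if $Q\chi<1$. This holds for every problem satisfying A1–A3.

## 6 Conclusions

The local convergence of the Barzilai–Borwein method does not carry over to projected steps on curved sets, even at a nondegenerate solution. It does carry over when the tangential Hessian commutes with the curvature of the boundary. Under (7), a quadratic with two distinct Hessian eigenvalues makes the solution unstable. A slowly decaying line search tolerance then determines the rate, and the general bound $O(\varepsilon_k)$ is attained. For this reason the tolerance and the sample growth should be chosen together.

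It remains open whether instability can occur when the ratio of the extreme principal curvatures lies in $(1,3+2\sqrt2\,]$.
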